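\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{A Gaussian Bound of Exit Probabilities from Convex Sets for a
Square-integrable Martingale in $\RR^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_m\}$ be a square-integrable martingale in $\RR^d$ with $X_0=0$. Let
$V_m$ be one third of its quadratic variation matrix plus two thirds of the
predictable one. We show that, with $V_m$ as the clock, the probability of ever
leaving a time-dependent convex set is at most $2\cdot12^d$ times the
corresponding probability for a Gaussian martingale. The sets may be arbitrary
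convex Borel sets given at countably many times. Neither the sets nor the
covariances are modified, and the jumps may be unbounded and asymmetric. For
every family of closed convex sets the bound is tight up to this factor, and
the factor must grow exponentially with $d$. If the jumps are bounded by $c$ and
the Gaussian martingale is Brownian motion, the factor can be replaced by
$2/(1-de^{-z^2})$ for any $z>\sqrt{\log d}$, at the cost of adding $cz$ to the
standard deviation.
\end{abstract}

\section{Introduction and preliminary}

How much does the Azuma--Hoeffding inequality \cite{A67,H63} lose? For a real
martingale whose jumps are bounded by one constant, the answer is known exactly.
Bentkus \cite{B01} and Dzindzalieta \cite{D13} found the tight one-sided bound,
and Kato \cite{K19} found the tight two-sided bound at integer thresholds. The
limits of these bounds, computed in \cite{K19}, are exit probabilities of
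Brownian motion. At $r$ standard deviations, they are smaller than the
Azuma--Hoeffding bound by a factor of order $r$. This raises a general question.
Is the Gaussian exit probability still the right bound, up to a constant factor,
when the jumps are arbitrary, the martingale is vector-valued, and the interval
is replaced by a convex set that changes with time? We show that it is, and
that the best constant is exponential in the dimension.

Several cases with a fixed set and bounded jumps are known. For a weighted sum
of random signs on the line, a Gaussian bound was proved by Pinelis \cite{P94},
and the best constant was found by Bentkus and Dzindzalieta \cite{BD15}. For
real martingales with bounded jumps, see \cite{B07}. For random signs with
vector coefficients and a Euclidean ball, the comparison with the Gaussian
vector of the same covariance was proved in \cite{P94} when the Gram matrix is a
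projection. Chasapis, Liu and Tkocz \cite{CLT21} proved it when the Gram matrix
has rank two. They also observed that for the $\ell_1$ ball the ratio of the two
probabilities can be exponentially large in the dimension. Ju\v{s}kevi\v{c}ius
and \v{S}ileikis \cite{JS26} recently bounded the Euclidean norm of a martingale
with jumps of size at most $c_m$ by a constant times the tail of a real Gaussian
variable of variance $\sum c_m^2$. We know of no earlier comparison that covers
all convex sets without enlarging the covariance, even for random signs in the
plane.

We now fix the notation. Vectors are columns, $|\cdot|$ is the Euclidean norm,
and $\|\cdot\|$ is the operator norm. For symmetric matrices, $A\preceq A'$ means
that $A'-A$ is positive semidefinite. The standard normal distribution function
is $\Phi$, and $\bar\Phi=1-\Phi$. Throughout, $\{X_m\}_{m\geq0}$ is a martingale
in $\RR^d$ for a filtration $\{\FF_m\}$, and its differences $D_m=X_m-X_{m-1}$
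satisfy
\begin{equation}
X_0=0,\qquad \EE(D_m\,|\,\FF_{m-1})=0,\qquad \EE|D_m|^2<\infty .
\label{eq:ass}
\end{equation}
Its \emph{clock} is the matrix
\begin{equation}
V_m:=\frac13\sum_{k=1}^m D_kD_k^\top
+\frac23\sum_{k=1}^m\EE\bigl(D_kD_k^\top\,\big|\,\FF_{k-1}\bigr).
\label{eq:clock}
\end{equation}
Thus $\EE V_m$ is the covariance matrix of $X_m$. This combination appears in
the asymptotic expansions of Mykland \cite{M95}. Delyon \cite{De09} showed that
$\exp(u^\top X_m-\frac12u^\top V_mu)$ is a supermartingale for every
$u\in\RR^d$; see also \cite{HRMS20}. For $x,v>0$ this gives
\begin{equation}
\PP\bigl(\exists m:\ u^\top X_m\geq x,\ u^\top V_mu\leq v\bigr)
\leq e^{-x^2/(2v)} .
\label{eq:delyon}
\end{equation}
If $d=1$ and $|D_k|\leq c_k$, then $V_m\leq\sum_{k\leq m}c_k^2$, so
(\ref{eq:delyon}) contains the Azuma--Hoeffding inequality.

Section \ref{sec:main} states the results and reduces them to five lemmas, which
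are proved in sections \ref{sec:lem1}--\ref{sec:lem5}. Section \ref{sec:asy}
compares the results with the exponential bounds and with \cite{K19}, and
section \ref{sec:con} concludes. Auxiliary facts are collected in the
appendices.

\section{Main claim}
\label{sec:main}

Let $T\subset[0,\infty)$ be finite or countable. A \emph{Gaussian martingale} is
a centered Gaussian process $\{G_t\}_{t\in T}$ in $\RR^d$ such that $G_t-G_s$ is
independent of $\{G_r\}_{r\leq s}$ whenever $s<t$. We write $\Sigma_t$ for the
covariance matrix of $G_t$, so that $\Sigma_s\preceq\Sigma_t$ for $s<t$. Two
examples are a single Gaussian vector and the standard Brownian motion $B_t$,
for which $\Sigma_t=tI$.

\begin{theo}
\label{th:main}
Let $\{X_m\}$ satisfy (\ref{eq:ass}), let $\{G_t\}_{t\in T}$ be a Gaussian
martingale, and let $K_t\subset\RR^d$, $t\in T$, be convex Borel sets. Then
\begin{equation}
\PP\bigl(\exists m,\ \exists t\in T:\ V_m\preceq\Sigma_t,\ X_m\notin K_t\bigr)
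\leq 2\cdot12^d\;\PP\bigl(\exists t\in T:\ G_t\notin K_t\bigr).
\label{eq:main}
\end{equation}
The bound is tight in the following two senses.
\begin{enumerate}
\item[(a)] For every $\{G_t\}$ and all closed convex sets $K_t$, the supremum of
the left side over all martingales is at least
$\PP(\exists t\in T:G_t\notin K_t)$.
\item[(b)] The factor $2\cdot12^d$ cannot be replaced by a number smaller than
$e^{d/20}$. If (\ref{eq:main}) is required only when the Gaussian probability
is below a given positive number, the factor still cannot be smaller than
$e^{(d-1)/20}$.
\end{enumerate}
\end{theo}

The sets $K_t$ need not be symmetric, bounded or monotone in $t$. When $T$ is a
single point, we obtain a multivariate Azuma--Hoeffding inequality.

\begin{col}
Assume (\ref{eq:ass}), and suppose that $D_mD_m^\top\preceq C_m$ for
$\FF_{m-1}$-measurable matrices $C_m$ with $\sum_mC_m\preceq\Sigma$, where
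$\Sigma$ is not random. Let $G$ have the law $N(0,\Sigma)$. Then, for every
convex Borel set $K$,
\[
\PP(\exists m:\ X_m\notin K)\leq2\cdot12^d\;\PP(G\notin K).
\]
In particular, for independent fair signs $\varepsilon_i$, independent standard
normal variables $g_i$ and any vectors $a_1,\dots,a_n\in\RR^d$,
\[
\PP\Bigl(\sum_i\varepsilon_ia_i\notin K\Bigr)
\leq2\cdot12^d\;\PP\Bigl(\sum_ig_ia_i\notin K\Bigr).
\]
\end{col}

This holds because $V_m\preceq\sum_{k\leq m}C_k$. It shows that the exponential
loss observed in \cite{CLT21} is the worst that can occur, apart from the base
of the exponential. The next corollary is a form in continuous time.

\begin{col}
Assume (\ref{eq:ass}) and put $v_m=\|V_m\|$. Let $K_t$, $t\geq0$, be convex sets
such that $\{(x,t):x\in K_t\}$ is closed. Then, for every $t_0\geq0$,
\[
\PP\bigl(\exists m:\ v_m\geq t_0,\ X_m\notin K_{v_m}\bigr)
\leq2\cdot12^d\;\PP\bigl(\exists t\geq t_0:\ B_t\notin K_t\bigr).
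\]
If almost surely $B_t\in K_t$ for all large $t$, then almost surely on
$\{v_m\to\infty\}$ we have $X_m\in K_{v_m}$ for all large $m$.
\end{col}

Indeed, if $X_m\notin K_{v_m}$, closedness gives a rational $t\geq v_m$ with
$X_m\notin K_t$, and $V_m\preceq tI$. We apply theorem \ref{th:main} with
$T=\mathbb Q\cap[t_0,\infty)$. The last assertion follows as $t_0\to\infty$.
Thus every continuous upper-class function for a norm of Brownian motion is one
for the martingale, with no growth condition on the jumps.

For uniformly bounded jumps, a small change of the clock removes the exponential
factor.

\begin{theo}
\label{th:bdd}
Assume (\ref{eq:ass}) and $|D_m|\leq c$ for all $m$, where $c>0$ is a constant.
Let $K_t$, $t\in T$, be convex Borel sets, and let $z>\sqrt{\log d}$. Then
\begin{multline}
\PP\Bigl(\exists m,\ \exists t\in T:\
\sqrt{\|V_m\|}+cz\leq\sqrt t,\ X_m\notin K_t\Bigr)\\
\leq\frac{2}{1-de^{-z^2}}\;\PP\bigl(\exists t\in T:\ B_t\notin K_t\bigr).
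\label{eq:bdd}
\end{multline}
\end{theo}

To prove (\ref{eq:main}) and (\ref{eq:bdd}), we may assume by monotone
convergence that $T$ is finite and that $m\leq n$ for a fixed $n$. We may also
stop the martingale at the first $m$ for which the condition on the left side
holds, since this stops the clock as well. It is therefore enough to bound the
probability of the event $E_n\in\FF_n$ that the condition holds at $m=n$.

The first lemma interpolates the martingale. For a continuous martingale $N$ in
$\RR^d$, we write $\br N$ for its quadratic variation matrix. We call a random
positive semidefinite matrix \emph{infinitely divisible} if, for every $k$, it
has the law of a sum of $k$ independent and identically distributed positive
semidefinite matrices.

\begin{lem}
\label{lem:emb}
Assume (\ref{eq:ass}). On an extension of the probability space there is a
continuous square-integrable martingale $\{N_s\}_{0\leq s\leq n}$ with $N_m=X_m$
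for $m=0,\dots,n$, such that the conditional law of $\br N_n$ given $\FF_n$ is
infinitely divisible and has mean $V_n$.
\end{lem}

Embeddings in which the quadratic variation has this conditional mean are due
to Mykland \cite{M95}. We give a full construction because we need the infinite
divisibility of the whole matrix. It is used in the next lemma, which is a
matrix inequality in the spirit of Feige's inequality \cite{F06}.

\begin{lem}
\label{lem:mat}
If $Y$ is an infinitely divisible positive semidefinite $d\times d$ matrix with
finite mean, then $\PP(Y\preceq\EE Y)\geq12^{-d}$.
\end{lem}

For $d\geq2$, a continuous martingale is in general not a time change of
Brownian motion. The third lemma replaces the time change, and its constant does
not depend on $d$.

\begin{lem}
\label{lem:cont}
Let $T$ be finite, and let $G_t$ and $K_t$ be as in theorem \ref{th:main}. Every
continuous martingale $\{N_s\}_{0\leq s\leq n}$ in $\RR^d$ with $N_0=0$ satisfies
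\[
\PP\bigl(\exists t\in T:\ \br N_n\preceq\Sigma_t,\ N_n\notin K_t\bigr)
\leq2\,\PP\bigl(\exists t\in T:\ G_t\notin K_t\bigr).
\]
\end{lem}

These three lemmas give (\ref{eq:main}). By lemmas \ref{lem:emb} and
\ref{lem:mat}, we have $\PP(\br N_n\preceq V_n\,|\,\FF_n)\geq12^{-d}$. The event
$E_n\cap\{\br N_n\preceq V_n\}$ is contained in the event on the left side in
lemma \ref{lem:cont}. Hence
\begin{equation}
12^{-d}\,\PP(E_n)\leq\PP\bigl(E_n\cap\{\br N_n\preceq V_n\}\bigr)
\leq2\,\PP\bigl(\exists t\in T:\ G_t\notin K_t\bigr).
\label{eq:chain}
\end{equation}
Theorem \ref{th:bdd} follows in the same way, with the matrix
$(\sqrt{\|V_n\|}+cz)^2I$ in place of $V_n$ and the next lemma in place of lemma
\ref{lem:mat}.

\begin{lem}
\label{lem:bdd}
If $|D_m|\leq c$ for all $m$, then the martingale constructed for lemma
\ref{lem:emb} satisfies, for every $z>0$,
\[
\PP\Bigl(\|\br N_n\|>\bigl(\sqrt{\|V_n\|}+cz\bigr)^2\,\Big|\,\FF_n\Bigr)
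\leq de^{-z^2}.
\]
\end{lem}

The last lemma gives the tightness.

\begin{lem}
\label{lem:tight}
Statements (a) and (b) of theorem \ref{th:main} hold already for martingales of
the form $X_m=\sum_{i\leq m}\varepsilon_ia_i$, with independent fair signs
$\varepsilon_i$ and nonrandom vectors $a_i$.
\end{lem}

\section{Proof of lemma 1}
\label{sec:lem1}

We first treat one step. Let $\mu$ be a probability measure on $\RR^d$ with mean
zero and finite second moment, and put $S_\mu=\int yy^\top\mu(dy)$. If
$\mu=\delta_0$, we use the constant path. Otherwise we use Walsh's Brownian
motion \cite{W78,BPY89}, as follows.

Let $R$ be a reflecting Brownian motion started at $0$. Give each excursion of
$R$ an independent mark $y\in\RR^d\setminus\{0\}$, with law proportional to
$|y|\mu(dy)$. Put $W_t=R_t\,y/|y|$ during an excursion with mark $y$, and
$W_t=0$ when $R_t=0$. The process $W$ is continuous.

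It is a martingale for the filtration generated by $R$ and by the marks of the
excursions that have begun. To see this, let $s<t$. If $R$ has a zero in $[s,t]$
and $R_t>0$, the mark at time $t$ is a new one. Its direction $y/|y|$ has mean
zero because $\int y\,\mu(dy)=0$. If $R$ has no zero in $[s,t]$, the direction is
unchanged. The conditional mean of $R_t$ times the indicator of this second
event is $R_s$, because Brownian motion absorbed at $0$ is a martingale. Hence
the conditional mean of $W_t$ is $W_s$.

Since $|W_t|^2-t=R_t^2-t$ is a martingale, we have $\tr\br W_t=t$. The zero set
of $R$ has Lebesgue measure zero, so it contributes nothing to $\br W$. During
an excursion with mark $y$, the matrix $\br W$ grows at the rate $yy^\top/|y|^2$.

We now define a stopping time. Let $\mathbf n$ be the excursion measure described
in Appendix \ref{app:exc}. After multiplying the local time by a constant, the
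marked excursions $(e,y)$ form a Poisson point process with intensity
\[
du\;\mathbf n(de)\;|y|\,\mu(dy).
\]
Call $(e,y)$ a \emph{success} if $\sup e\geq|y|$. Since
$\mathbf n(\sup e\geq|y|)=1/|y|$, successes with mark in $dy$ occur at the rate
$\mu(dy)$ for $y\neq0$. We add successes with mark $0$ at the points of an
independent Poisson process of rate $\mu(\{0\})$ in local time. Including this
process in the filtration does not affect the martingale property. Let $\zeta$ be
the first time at which either $W$ reaches the mark of the current excursion or
a success with mark $0$ occurs.

The total rate of successes is $1$. The first success therefore occurs at a
local time $L$ that is exponential with mean $1$, and its mark $W_\zeta$ has the
law $\mu$. The variable $L$, the first successful marked excursion and the point
process of unsuccessful excursions are independent. Let $\ell(e)$ be the length
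of $e$, and put
\[
H_u:=\sum\ell(e)\,\frac{yy^\top}{|y|^2},
\]
where the sum is over the unsuccessful excursions up to local time $u$. By
Appendix \ref{app:exc}, a successful excursion takes the time $|y|^2\tau$ to
reach its mark, where the law of $\tau$ does not depend on $y$. Hence
\begin{equation}
\br W_\zeta=\tau\,W_\zeta W_\zeta^\top+H_L,
\qquad \tau,\ W_\zeta,\ L,\ H\ \text{independent}.
\label{eq:step}
\end{equation}
On $\{W_\zeta=0\}$, we take for $\tau$ an independent variable with the same law.

By (\ref{eq:tau}) and (\ref{eq:len}),
\[
\EE\tau=\frac13,\qquad
\EE H_L=\EE H_1=\int\frac{2|y|}{3}\,\frac{yy^\top}{|y|^2}\,|y|\,\mu(dy)
=\frac23S_\mu .
\]
Given $W_\zeta=x$, the matrix $\br W_\zeta$ thus has mean
$\frac13xx^\top+\frac23S_\mu$. It is also infinitely divisible. Indeed, $\tau$ is
a sum of independent exponential variables by (\ref{eq:tau}), an exponential
variable is a sum of $k$ independent and identically distributed gamma
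variables, and $H$ has stationary independent positive semidefinite increments.

We have $\EE\zeta=\tr S_\mu<\infty$. Therefore
$w(u):=W_{\zeta\wedge(u/(1-u))}$, $0\leq u\leq1$, is a continuous
square-integrable martingale. Let $\mathsf Q_\mu$ be its law, and let
$\mathsf Q_{\mu,x}$ be its conditional law given $w(1)=x$. The marks can be
generated as a jointly measurable function of $\mu$ and of uniform variables. So
$\mathsf Q_\mu$ is measurable in $\mu$, and $\mathsf Q_{\mu,x}$ can be chosen
jointly measurable.

We finally join the steps. Let $\mu_m$ be the conditional law of $D_m$ given
$\FF_{m-1}$. Conditionally on $\FF_n$, choose independent paths $w_1,\dots,w_n$
with the laws $\mathsf Q_{\mu_m,D_m}$, and put
\[
N_{m-1+u}:=X_{m-1}+w_m(u),\qquad0\leq u\leq1 .
\]
Let $\GG_m$ be generated by $\FF_m$ and $w_1,\dots,w_m$. For $u<1$, let
$\GG_{m-1+u}$ be generated by $\GG_{m-1}$ and the path $w_m$ up to time $u$.

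The conditional law of $(w_1,\dots,w_{m-1})$ given $\FF_n$ is
$\FF_{m-1}$-measurable. Hence, given $\GG_{m-1}$, the difference $D_m$ still has
the law $\mu_m$, and $w_m$ has the law $\mathsf Q_{\mu_m}$. It follows that $N$ is
a continuous square-integrable martingale for $\{\GG_s\}$, and thus for its usual
augmentation. Given $\FF_n$, the matrix $\br N_n=\sum_m\br{w_m}_1$ is a sum of
independent infinitely divisible matrices with means
$\frac13D_mD_m^\top+\frac23S_{\mu_m}$. These means add up to $V_n$. \qed

\section{Proof of lemma 2}
\label{sec:lem2}

By Appendix \ref{app:approx}, it is enough to treat a finite sum
\[
Y=\sum_iP_iJ_i,
\]
where the $J_i\succeq0$ are fixed and the $P_i$ are independent Poisson variables
with means $\nu_i>0$. Every $J_i$ vanishes on the kernel of $\EE Y$. Restricting
to the range of $\EE Y$ can only lower $d$, so we may assume that $\EE Y$ is
positive definite. Put $\Gamma=\EE Y-Y$. We fix $\kappa,\beta>0$, to be chosen at
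the end. The proof has three steps.

1) \emph{Choice of coordinates.} We use a normalization similar to that of Lewis
\cite{L78}. For a positive definite matrix $\Lambda$, put $q_i=\tr(\Lambda J_i)$
and
\[
F(\Lambda)=\sum_i\nu_i\bigl(e^{-q_i}-1+q_i\bigr)-\kappa\log\det\Lambda .
\]
We have $F(\Lambda)\geq\tr(\Lambda\,\EE Y)-\kappa\log\det\Lambda-\sum_i\nu_i$.
This tends to infinity when an eigenvalue of $\Lambda$ tends to $0$ or to
$\infty$. So $F$ attains its minimum, and at a minimizer
$\sum_i\nu_i(1-e^{-q_i})J_i=\kappa\Lambda^{-1}$. Replacing every $J_i$ by
$\Lambda^{1/2}J_i\Lambda^{1/2}$ does not change the event $\{\Gamma\succeq0\}$. We
may therefore assume that
\begin{equation}
\sum_i\nu_i\bigl(1-e^{-q_i}\bigr)J_i=\kappa I,\qquad q_i=\tr J_i .
\label{eq:lewis}
\end{equation}

Put $\psi(b)=\log\EE e^{b\tr\Gamma}=\sum_i\nu_i(e^{-bq_i}-1+bq_i)$. Its derivative
$\psi'$ is concave and vanishes at $0$. The trace of (\ref{eq:lewis}) gives
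$\psi'(1)=\kappa d$. Hence $\psi'(b)\geq\kappa db$ for $0\leq b\leq1$, and
$\psi'(b)\leq\kappa db$ for $b\geq1$. By integration,
\begin{equation}
\psi(b)-2\psi(1)=\bigl(\psi(b)-\psi(1)\bigr)-\psi(1)
\leq\frac{\kappa d}{2}\,(b^2-2)\qquad(b\geq1).
\label{eq:psi}
\end{equation}

2) \emph{A lower bound for the determinant.} Let $\tilde\PP$ have the density
$e^{\tr\Gamma-\psi(1)}$ with respect to $\PP$. Under $\tilde\PP$, the $P_i$ are
independent Poisson variables with means $\nu_ie^{-q_i}$. Thus
$\tilde\EE\Gamma=\kappa I$ by (\ref{eq:lewis}).

For a symmetric matrix $A$, let $\det_+A$ be $\det A$ if $A\succeq0$, and $0$
otherwise. This function is convex along every line with a positive semidefinite
direction (Appendix \ref{app:det}). Therefore $\det_+\Gamma$ is a convex function
of each $P_i$ separately. Applying Jensen's inequality to the independent
variables $P_i$ one at a time, we obtain
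\begin{equation}
\tilde\EE\,{\det}_+\Gamma\geq{\det}_+\bigl(\tilde\EE\Gamma\bigr)=\kappa^d .
\label{eq:jensen}
\end{equation}

3) \emph{From the determinant to the probability.} Every real $x$ satisfies
$e\beta x\leq e^{\beta x}$. Applied to the eigenvalues, this gives
$(e\beta)^d\det\Gamma\leq e^{\beta\tr\Gamma}$ on $\{\Gamma\succeq0\}$. By
(\ref{eq:jensen}) and the Cauchy--Schwarz inequality,
\[
(e\beta\kappa)^de^{\psi(1)}
\leq\EE\bigl(e^{(1+\beta)\tr\Gamma};\ \Gamma\succeq0\bigr)
\leq e^{\psi(2+2\beta)/2}\;\PP(\Gamma\succeq0)^{1/2}.
\]
Now (\ref{eq:psi}) with $b=2+2\beta$ yields
\[
\PP(\Gamma\succeq0)\geq
\Bigl((e\beta\kappa)^2\,e^{-\kappa(1+4\beta+2\beta^2)}\Bigr)^d .
\]
Take $\beta=2/3$ and $\kappa=18/41$. Then $\kappa(1+4\beta+2\beta^2)=2$, and the
base equals $(12/41)^2=144/1681>1/12$. \qed

\section{Proof of lemma 3}
\label{sec:lem3}

We label the elements of $T$ as $1,\dots,J$ in increasing order and put
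$Q=\br N_n$. Let $Z$ be a standard Gaussian vector independent of $N$. For
$A\succeq0$ and a bounded Borel function $f$, put
$\mathcal P_Af(x)=\EE f(x+A^{1/2}Z)$. Then
$\mathcal P_A\mathcal P_{A'}=\mathcal P_{A+A'}$.

We first use the standard device of completing a martingale to a Gaussian
vector. Fix $j$, and let
\[
\rho=n\wedge\inf\{s:\br N_s\not\preceq\Sigma_j\}.
\]
By continuity, $\br N_\rho\preceq\Sigma_j$. For $u\in\RR^d$, the local martingale
$\exp(\mathrm iu^\top N_s+\frac12u^\top\br N_su)$ is thus bounded up to time
$\rho$, and its mean at time $\rho$ is $1$. This says that
$N_\rho+(\Sigma_j-\br N_\rho)^{1/2}Z$ has the characteristic function of $G_j$.
On $\{Q\preceq\Sigma_j\}$ we have $\rho=n$. Consequently, for $f\geq0$,
\begin{equation}
\EE\bigl(\mathcal P_{\Sigma_j-Q}f(N_n);\ Q\preceq\Sigma_j\bigr)\leq\EE f(G_j).
\label{eq:complete}
\end{equation}

Summing (\ref{eq:complete}) over $j$ with $f=\mathbf 1_{K_j^c}$ would give only a
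union bound. We avoid this loss by a last-exit decomposition, as in
probabilistic potential theory \cite{C73}. Put
\[
f_j(x)=\mathbf 1_{K_j^c}(x)\;
\PP\bigl(x+G_l-G_j\in K_l\ \text{for all }l>j\bigr).
\]
By the independence of increments, $\EE f_j(G_j)$ is the probability that $j$ is
the last index with $G_j\notin K_j$. Hence
\begin{equation}
\sum_{j}\EE f_j(G_j)=\PP(\exists j:\ G_j\notin K_j).
\label{eq:last1}
\end{equation}
The same argument for the process started from $x$ at the index $i$ gives
\begin{equation}
\sum_{j\geq i}\mathcal P_{\Sigma_j-\Sigma_i}f_j(x)
=\PP\bigl(\exists j\geq i:\ x+G_j-G_i\notin K_j\bigr)
\geq\mathbf 1_{K_i^c}(x).
\label{eq:last2}
\end{equation}

Consider the nonnegative random variable
\[
h=\sum_{j:\,Q\preceq\Sigma_j}\mathcal P_{\Sigma_j-Q}f_j(N_n).
\]
By (\ref{eq:complete}) and (\ref{eq:last1}), we have
$\EE h\leq\PP(\exists j:G_j\notin K_j)$. Suppose that $Q\preceq\Sigma_i$ and
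$N_n\notin K_i$ for some $i$. Then every $j\geq i$ occurs in the sum, and
(\ref{eq:last2}) gives
\[
h\geq\mathcal P_{\Sigma_i-Q}
\Bigl(\sum_{j\geq i}\mathcal P_{\Sigma_j-\Sigma_i}f_j\Bigr)(N_n)
\geq\mathcal P_{\Sigma_i-Q}\mathbf 1_{K_i^c}(N_n)\geq\frac12 .
\]
The last inequality uses convexity. If $x\notin K_i$, then $x+w$ and $x-w$ cannot
both lie in $K_i$, and the law of $Z$ is symmetric. Markov's inequality for $h$
completes the proof. \qed

\section{Proof of lemma 4}
\label{sec:lem4}

We use the matrix Laplace transform method. Say that a random symmetric matrix
$U$ is \emph{dominated} by a fixed symmetric matrix $M$ if
$\EE\tr e^{A+U}\leq\tr e^{A+M}$ for every symmetric $A$. Domination is additive
over independent summands, and it is preserved when $M$ is increased. By Lieb's
concavity theorem, $U$ is dominated by $\log\EE e^U$ whenever $\EE e^U$ is finite
\cite[Corollary 3.3]{T12}.

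Fix $\lambda>0$ with $p:=\lambda c^2<1$. Consider one step (\ref{eq:step}), given
$W_\zeta=x$, where $|x|\leq c$ and $\mu$ is supported in the ball of radius $c$.
By (\ref{eq:taumgf}), the matrix $\lambda\tau xx^\top$ is dominated by
$\frac{\lambda}{1-p}\cdot\frac13xx^\top$.

If $P$ is a Poisson variable with mean $\nu$ and $\theta$ is a unit vector, then
\[
\log\EE e^{\lambda P\ell\theta\theta^\top}
=\nu\,(e^{\lambda\ell}-1)\,\theta\theta^\top .
\]
In the sum that defines $H_u$, round the lengths down to a finite grid and the
directions to a finite net. The result is a finite sum of independent terms of
this form. We refine the grid and the net, using Fatou's lemma on the left side
of the domination inequality and dominated convergence on the right side. By
(\ref{eq:lenmgf}), this shows that $\lambda H_u$ is dominated by $uM$, where
\[
M=\int\bigl(1-\omega|y|\cot(\omega|y|)\bigr)\frac{yy^\top}{|y|^2}\,\mu(dy),
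\qquad\omega=\sqrt{2\lambda}.
\]

For $0<r<\pi$ we have
\[
1-r\cot r=\sum_{j\geq1}\frac{2r^2}{\pi^2j^2-r^2}\leq\frac{r^2/3}{1-r^2/\pi^2}.
\]
Since $\omega^2c^2/\pi^2\leq p/3$ and $\|S_\mu\|\leq c^2$, it follows that
\[
M\preceq\frac{\lambda}{1-p/3}\cdot\frac23S_\mu,\qquad
1-\|M\|\geq\frac{1-p}{1-p/3}>0 .
\]
Conditioning first on $L$, we see that $\lambda H_L$ is dominated by
\[
\log\EE e^{LM}=-\log(I-M)\preceq\frac{M}{1-\|M\|}
\preceq\frac{\lambda}{1-p}\cdot\frac23S_\mu .
\]

We now add the steps, which are independent given $\FF_n$. Conditionally on
$\FF_n$, the matrix $\lambda\br N_n$ is dominated by $\lambda V_n/(1-p)$. With
$v=\|V_n\|$, Markov's inequality gives
\[
\PP\bigl(\|\br N_n\|>(\sqrt v+cz)^2\,\big|\,\FF_n\bigr)
\leq d\exp\Bigl(\frac{\lambda v}{1-\lambda c^2}-\lambda(\sqrt v+cz)^2\Bigr).
\]
If $v>0$, the choice $\lambda c^2=cz/(\sqrt v+cz)$ makes the exponent equal to
$-z^2$. If $v=0$, then $\br N_n=0$. \qed

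\section{Proof of lemma 5}
\label{sec:lem5}

For the martingales in this lemma, the clock $V_m=\sum_{i\leq m}a_ia_i^\top$ is
not random.

For (a), it is enough to treat $T=\{1,\dots,J\}$. Put $\Sigma_0=0$, and write
$\Sigma_j-\Sigma_{j-1}=\sum_{i=1}^db_{ji}b_{ji}^\top$. Let the $j$th block of
coefficients consist of $k$ copies of each vector $b_{ji}/\sqrt k$. At the end
of this block the clock equals $\Sigma_j$. As $k\to\infty$, the values of the
martingale at the ends of the blocks converge jointly in law to
$(G_1,\dots,G_J)$. The set of $(x_1,\dots,x_J)$ with $x_j\notin K_j$ for some $j$
is open, so (a) follows from the portmanteau theorem.

For (b), let $T$ be a single point, and let $G=(g_1,\dots,g_d)$ be standard. We
use
\begin{equation}
\EE e^{(|g_1|-1)/2}=2e^{-3/8}\,\Phi(1/2)=0.9504\ldots<e^{-1/20}.
\label{eq:num}
\end{equation}
The first example is the one in \cite{CLT21}. Let $a_1,\dots,a_d$ be the
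standard basis, and let $K=\{x:\sum_i|x_i|<d\}$. Then $V_d=I$ and $X_d\notin K$
always. By (\ref{eq:num}) and Markov's inequality, $\PP(G\notin K)\leq e^{-d/20}$.

To obtain rare events, let $r>0$ and take the convex set
\[
K=\Bigl\{x:\ x_1+\frac1{2r}\sum_{i=2}^d(|x_i|-1)\leq r\Bigr\}.
\]
Let the first coordinate of the final value of the martingale be a normalized sum
of $k$ signs, and let each other coordinate be a single sign. The final clock is
$I$, and the probability of ending outside $K$ tends to $\bar\Phi(r)$ as
$k\to\infty$.

Put $U=\sum_{i\geq2}(|g_i|-1)$ and $\eta(r)=\Phi'(r)/\bar\Phi(r)$. Since
$\log\bar\Phi$ is concave,
\[
\PP(G\notin K)=\EE\,\bar\Phi\Bigl(r-\frac U{2r}\Bigr)
\leq\bar\Phi(r)\;\EE\exp\Bigl(\frac{\eta(r)}{2r}\,U\Bigr).
\]
As $r\to\infty$, we have $\eta(r)/r\to1$. The last expectation then tends to
$\EE e^{U/2}\leq e^{-(d-1)/20}$, and $\PP(G\notin K)\to0$. \qed

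\section{Asymptotics}
\label{sec:asy}

We first compare theorem \ref{th:main} with the exponential method. Fix $d$, and
consider the event that $|X_m|\geq r$ and $V_m\preceq I$ for some $m$. Averaging
Delyon's supermartingale over the sphere $|u|=r$ gives a bound of order
$r^{d-1}e^{-r^2/2}$ as $r\to\infty$. Theorem \ref{th:main} gives the order
$r^{d-2}e^{-r^2/2}$ of the chi distribution, and by (a) this order is attained.

We next consider the setting of \cite{K19}, where $d=1$ and $|D_k|\leq c$. Fix
$r>0$. We apply theorem \ref{th:bdd} with the single time $t=c^2(\sqrt m+z)^2$ and
the set $K_t=(-\infty,cr\sqrt m)$. This gives
\[
\PP\bigl(X_m\geq cr\sqrt m\bigr)
\leq\frac2{1-e^{-z^2}}\;\bar\Phi\Bigl(\frac{r\sqrt m}{\sqrt m+z}\Bigr).
\]
With $z=m^{1/4}$, the right side tends to
$2\bar\Phi(r)=\operatorname{erfc}(r/\sqrt2)$. This is the limit of the tight
one-sided bound in \cite{K19}. Hence the numerator $2$ in (\ref{eq:bdd}) cannot
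be lowered.

We finally ask how the best factor changes when the covariance is enlarged. We
restrict attention to martingales with $D_m=\varepsilon_ma_m$, where $a_m$ is
$\FF_{m-1}$-measurable and $\varepsilon_m$ is an $\FF_m$-measurable fair sign
independent of $\FF_{m-1}$. Let $C_d(\gamma)$ be the best factor in
(\ref{eq:main}) for this class when $V_m$ is replaced by $\gamma V_m$. There are
three regimes.

1) If $0<\gamma<1$, then $C_d(\gamma)=\infty$. Indeed, half-spaces and the central
limit theorem give $C_d(\gamma)\geq\bar\Phi(r)/\bar\Phi(r/\sqrt\gamma)$ for every
$r>0$.

2) If $1\leq\gamma<\pi/2$, then $e^{c_\gamma d}\leq C_d(\gamma)\leq2\cdot12^d$ for
some $c_\gamma>0$. The upper bound is theorem \ref{th:main}. The lower bound comes
from the $\ell_1$ ball of section \ref{sec:lem5} and Chernoff's bound, since
$\sqrt\gamma\,\EE|g_1|<1$.

3) If $\gamma\geq\pi/2$, then $C_d(\gamma)\leq2e$. Here we combine lemma
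\ref{lem:cont} with the classical replacement of $\varepsilon_m$ by
$\varepsilon_m|g_m|$. Given $\FF_n$, take independent Brownian motions $\beta_m$
on $[0,1]$, conditioned so that $\beta_m(1)$ has the sign $\varepsilon_m$. Joining
the paths $\sqrt{\pi/2}\,a_m\beta_m$ as in section \ref{sec:lem1} gives a
continuous martingale $N$ with $\br N_n=\frac\pi2V_n$. Given $\FF_n$, the law of
$N_n$ is log-concave with mean $X_n$. By Gr\"unbaum's inequality, a log-concave
law gives mass at least $1/e$ to the complement of any convex set that does not
contain its mean \cite[Lemma 5.12]{LV07}. The argument in (\ref{eq:chain}) now
applies with $1/e$ in place of $12^{-d}$.

\section{Conclusion}
\label{sec:con}

For square-integrable martingales in $\RR^d$ with the clock (\ref{eq:clock}), the
largest probability of leaving a given family of closed convex sets lies between
the Gaussian probability and $2\cdot12^d$ times it. In a fixed dimension, this
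determines the tight bound up to a constant for all such families at once. The
best base of the exponential lies between $e^{1/20}$ and $12$, and we have not
determined it. Our argument also does not address the conjecture in \cite{CLT21}
that, for random signs and Euclidean balls, the factor can be taken independent
of $d$.

\appendix

\section{Properties of Brownian excursions}
\label{app:exc}

We use the following standard facts, which are part of Williams' description of
the It\^o measure \cite[Chapter XII]{RY99}. The excursions of a reflecting
Brownian motion form a Poisson point process in local time. Its characteristic
measure $\mathbf n$ can be normalized so that $\mathbf n(\sup e\geq r)=1/r$.

Let $\tau$ be the time at which a three-dimensional Bessel process started at $0$
first reaches $1$, and let $\tau'$ be an independent copy. Given $\sup e\geq r$,
the excursion first reaches $r$ at a time with the law of $r^2\tau$. Given
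$\sup e=r$, its length has the law of $r^2(\tau+\tau')$.

We have $\EE e^{-s\tau}=\sqrt{2s}/\sinh\sqrt{2s}$. The product formula for $\sinh$
shows that, in law,
\begin{equation}
\tau=\sum_{j\geq1}\frac{2\xi_j}{\pi^2j^2},\qquad\EE\tau=\frac13,
\label{eq:tau}
\end{equation}
where the $\xi_j$ are independent exponential variables with mean $1$. For
$0<s<\pi^2/2$, it follows that
\begin{equation}
\log\EE e^{s\tau}=\log\frac{\sqrt{2s}}{\sin\sqrt{2s}}
\leq\frac{s/3}{1-2s/\pi^2}.
\label{eq:taumgf}
\end{equation}
Integrating over the height of the excursion gives
\begin{equation}
\int_{\{\sup e<r\}}\ell(e)\,\mathbf n(de)
=\int_0^r\frac{2u^2}3\,\frac{du}{u^2}=\frac{2r}3 .
\label{eq:len}
\end{equation}
In the same way, for $\omega=\sqrt{2\lambda}$ and $\omega r<\pi$,
\begin{equation}
\int_{\{\sup e<r\}}\bigl(e^{\lambda\ell(e)}-1\bigr)\,\mathbf n(de)
=\int_0^r\Bigl(\frac{\omega^2}{\sin^2\omega u}-\frac1{u^2}\Bigr)du
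=\frac1r-\omega\cot\omega r .
\label{eq:lenmgf}
\end{equation}

\section{Properties of positive semidefinite matrices}

\subsection{Approximation by finite Poisson sums}
\label{app:approx}

Let $Y$ be as in lemma \ref{lem:mat}, and write it in law as a sum of $k$
independent copies of $Y^{(k)}\succeq0$. Replace the number $k$ of summands by an
independent Poisson variable with mean $k$. The new matrix has the same mean as
$Y$. If $e^{\chi}$ is the characteristic function of $Y$, that of the new matrix
is $\exp(k(e^{\chi/k}-1))$. So the new matrix converges in law to $Y$ as
$k\to\infty$.

Next, for fixed $k$, replace $Y^{(k)}$ by its conditional expectation on a finite
partition of its range. The summands are still positive semidefinite and have
the same mean. They converge in $L^1$ along a refining sequence of partitions
that generates the Borel sets. The resulting sums have the form $\sum_iP_iJ_i$
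used in section \ref{sec:lem2}.

Thus $Y$ is a limit in law of such sums, all with mean $\EE Y$. The set
$\{A:A\preceq\EE Y\}$ is closed, so a lower bound for its probability passes to
the limit.

\subsection{Convexity of $\det_+$}
\label{app:det}

The function $\det_+$ and its convexity in rank-one directions are familiar from
the calculus of variations \cite{S92}. We show that $t\mapsto\det_+(A+tJ)$ is
convex on $\RR$ for every symmetric $A$ and every $J\succeq0$.

If $A+tJ$ is never positive definite, the function is zero. Otherwise we may
shift $t$ so that $A$ is positive definite. Let $\alpha_1,\dots,\alpha_d\geq0$ be
the eigenvalues of $A^{-1/2}JA^{-1/2}$. Then
\[
{\det}_+(A+tJ)=\det A\;\prod_{j=1}^d\max(1+t\alpha_j,0).
\]
Each factor is nonnegative, nondecreasing and convex, and hence so is the
product.

\end{document}
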